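# Ordinal Maximin Shares for Compact Bundles in Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the fair division of the vertices of a graph when bundles must be $(\alpha,\beta)$-compact, that is, coverable by $\alpha$ balls of radius $\beta$ in the subgraph they induce. We prove an existence theorem for all graphs. For any $n$ agents with additive valuations, some $(\alpha,3\beta)$-compact allocation, possibly leaving items unallocated, gives every agent her full 1-out-of-$C\alpha n$ maximin share over $(\alpha,\beta)$-compact bundles. Here $C$ is an absolute constant. Given bundles that witness the shares, we find the allocation in expected polynomial time.

The factor $3$ cannot be replaced by a factor below $2$, even for two agents and $\alpha=1$, however many parts define the share. We also determine when the radius need not grow. A subgraph-closed class admits an ordinal maximin guarantee with unchanged radius, for every radius, if and only if it is nowhere dense.

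## 1 Introduction

Suppose that $n$ agents are to share the vertices of a graph, and that each wants her items to lie close together. What can we promise all of them?

Bouveret et al. (2017) modelled closeness by connectivity. Madathil (2023) pointed out that a connected bundle can still be long and thin, and proposed compact bundles instead. His results concern deciding whether a fair compact allocation exists. They include hardness results, and algorithms for few agents on sparse graphs. They do not provide a level of fairness that can always be attained.

Proportionality is out of reach, as a compact bundle may hold only a tiny part of the graph. A natural benchmark is the ordinal maximin share of Budish (2011). An agent proposes $k$ disjoint compact bundles and is entitled to the value of the worst one. We would like $k$ to be a constant multiple of $n$.

The difficulty is that one agent's bundle can cut through *every* bundle proposed by another. The second agent must then assemble her bundle from fragments. This increases its radius, and the new bundle may in turn cut through those of a third agent. We show that all these conflicts can be resolved at once, with no loss in value, by tripling the radius.

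### 1.1 Our Contribution

**Compact bundles.** We use the definitions of Madathil (2023). For integers $\alpha\ge1$ and $\beta\ge0$, a set $A\subseteq V(G)$ is *$(\alpha,\beta)$-compact* if it contains at most $\alpha$ vertices, called centres, such that every vertex of $A$ is within distance $\beta$ of a centre in $G[A]$. It is *strongly $(1,\beta)$-compact* if $G[A]$ has diameter at most $\beta$. The empty set has both properties.

#### 1.1.1 Our Model

An instance consists of a graph $G$ with $m$ vertices, agents $[n]=\{1,\dots,n\}$, and valuations $v_i:2^{V(G)}\to\mathbb Q_{\ge0}$. Valuations are additive unless we say otherwise. An allocation $\pi$ gives the agents pairwise disjoint bundles $\pi(1),\dots,\pi(n)$, which need not cover $V(G)$. It is compact if all its bundles are.

The *1-out-of-$k$ maximin share* of agent $i$ is
$$
\mathtt{mms}_i^k(\alpha,\beta)=\max_{A_1,\dots,A_k}\ \min_{j\in[k]} v_i(A_j),
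$$
where $A_1,\dots,A_k$ range over pairwise disjoint $(\alpha,\beta)$-compact sets. A family that attains the maximum is a *witness* for $i$. The case $k=n$ is the maximin share studied by Madathil.

#### 1.1.2 Our Results

1. **A guarantee for all graphs (Theorem 5.1).** For additive valuations and $k\ge C\alpha n$, some $(\alpha,3\beta)$-compact allocation gives every agent $i$ at least $\mathtt{mms}_i^k(\alpha,\beta)$. We may take $C=10^7$, which we have not optimised. For $\alpha=1$, the result also holds for strong compactness. Given witnesses, the allocation can be found in expected polynomial time.

2. **The radius must grow (Theorem 4.1).** For all $\beta,k\ge1$, there is an instance with two additive agents in which no $(1,2\beta-1)$-compact allocation gives both their shares $\mathtt{mms}_i^k(1,\beta)$.

3. **A dichotomy for unchanged radius (Theorem 6.1).** On a subgraph-closed class, there is an ordinal guarantee with unchanged radius, for every radius, exactly when the class is nowhere dense. In that case $O(n^{1+\varepsilon})$ parts suffice for fixed $\alpha$, $\beta$ and $\varepsilon>0$, even for arbitrary valuations.

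No guarantee is possible with $k<n$, since there may be only $k$ valuable items. Thus, for $\alpha=1$, the first result is optimal up to constant factors in both the number of parts and the radius. On graphs of bounded degree, it also gives a constant fraction of the ordinary maximin share with radius $3\beta$ (Corollary 5.2).

| Graphs | Valuations | Parts $k$ | Radius allowed | Fraction of the share |
|---|---|---|---|---|
| all | additive | $Cn$ | $3\beta$ | $1$ |
| all | additive | any | $2\beta-1$ | $1$ is impossible |
| maximum degree $\Delta$ | additive | $n$ | $3\beta$ | $1/(C(\Delta+2))$ |
| nowhere dense | arbitrary | $O(n^{1+\varepsilon})$ | $\beta$ | $1$ |
| bounded expansion | arbitrary | $O(n)$ | $\beta$ | $1$ |

*Table 1: Guarantees relative to $\mathtt{mms}_i^k(1,\beta)$. The constants in the last two rows depend on the class, $\beta$ and $\varepsilon$.*

### 1.2 Related Work

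For connected bundles, maximin fair allocations exist on trees but not always on cycles (Bouveret et al., 2017). Constant fractions of the share are attainable on cycles (Lonc and Truszczynski, 2020), on graphs without large induced stars (Lonc, 2023), and on several other classes (Blažej et al., 2025). These results do not control the radius.

The closest ordinal guarantees concern graphical cakes, where the edges are divisible and valuations are monotone. Elkind et al. (2021) showed that $n$ plus the feedback vertex number of $G$ is a sufficient number of parts. Bei et al. (2026) proved that $n+(n-1)\,\mathrm{tw}(G)$ parts suffice. Both bounds depend on the graph, and both concern connected pieces. Elkind et al. (2023) give ordinal guarantees for fat rectangles in the plane. We know of no earlier ordinal guarantee for bundles of bounded radius in arbitrary graphs.

Dharangutte et al. (2025) and Chen et al. (2026) pack compact districts so as to maximise the total weight covered, and the latter work also uses bounded expansion. Our Lemma 5.6 is related to length-bounded confluent flows, for which Golin et al. (2017) obtain polylogarithmic losses in length and congestion. Our setting allows us to create new sinks, and we use this to keep the losses constant.

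We borrow three techniques. Lemma 3.2 is a variant of the weighted star selection lemma of Li (2026), which derives from the partial resampling of Harris and Srinivasan (2019); see Wanless and Wood (2022) for an unweighted relative. We include a direct proof in the style of Moser and Tardos (2010). The heights in Lemma 5.6 are inspired by the push–relabel method (Goldberg and Tarjan, 1988). The use of weak colouring numbers in Section 6 is standard; see, for example, Dvořák (2013).

## 2 Preliminaries

**Sets and graphs.** For a function $f$ on vertices, we write $f(A)=\sum_{x\in A}f(x)$. Two sets *meet* if they intersect. We identify a path with its vertex set when convenient. Its length is its number of edges, and may be zero.

**Sparse classes.** Let $H^{(\beta)}$ be the graph obtained from $H$ by replacing every edge with a path of length $\beta$. A subgraph-closed class $\mathcal C$ is *nowhere dense* if there is no $\beta\ge1$ such that $H^{(\beta)}\in\mathcal C$ for all graphs $H$.

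Given a linear order on $V(H)$, a vertex $u$ is *weakly $r$-reachable* from $x$ if $u$ is the least vertex on some $x$–$u$ path of length at most $r$. The number $\mathrm{wcol}_r(H)$ is the minimum, over all orders, of the largest number of vertices weakly $r$-reachable from one vertex. We need the following fact only in Section 6.

**Fact 2.1** (Nešetřil and Ossona de Mendez, 2011; Zhu, 2009). *Let $\mathcal C$ be subgraph-closed and nowhere dense. For all $r\ge 0$ and $\delta>0$ there is a $c$ such that $\mathrm{wcol}_r(H)\le c\,|V(H)|^\delta$ for all $H\in\mathcal C$. The class has bounded expansion if and only if this holds with $\delta=0$ for every $r$.*

## 3 Preliminary Results and Observations

### 3.1 Bundles Built Around a Path

We say that $A$ has *span at most $d$* if $G[A]$ has a spanning tree of diameter at most $d$. Such a set is strongly $(1,d)$-compact and $(1,\lceil d/2\rceil)$-compact.

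**Observation 3.1.** *If $G[A]$ contains a path of length at most $a$, and every vertex of $A$ is within distance $b$ of this path in $G[A]$, then $A$ has span at most $a+2b$.*

To see this, extend the path by a breadth-first forest rooted at its vertices.

### 3.2 Choosing Options with Small Losses

In the next lemma, $X_i$ is an option for agent $i$, and $\ell_{ij}$ is the loss that the option of $j$ causes to $i$.

**Lemma 3.2.** *Let $X_1,\dots,X_n$ be independent random variables with finite ranges. For $i\ne j$, let $\ell_{ij}$ be a non-negative function of $(X_i,X_j)$. Suppose that*
$$
\sum_{j\ne i}\mathbb E[\ell_{ij}+\ell_{ji}]\le \tfrac1{32}\qquad\text{for every } i.
$$
*Then some outcome satisfies $\sum_{j\ne i}\ell_{ij}\le\frac12$ for every $i$. It can be found by drawing $O(n)$ samples in expectation.*

*Proof.* A sample for $i$ consists of a value of $X_i$ and an independent threshold $\theta_i$, uniform in $[0,\frac12]$. We maintain a set $S$ of indices that hold samples, initially empty, such that
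$$
\sum_{j\in S\setminus\{i\}}\ell_{ij}\le\theta_i\qquad\text{for all } i\in S.
$$
In each step, we take the least $i\notin S$ and draw a new sample for it. We say that $i$ *clashes* with $j\in S$ if
$$
0\le\theta_i-\sum_{u\in S,\,u<j}\ell_{iu}<\ell_{ij}
\qquad\text{or}\qquad
0\le\theta_j-\sum_{u\in S\setminus\{j\}}\ell_{ju}<\ell_{ji}.
$$
If there is no clash, we add $i$ to $S$, which preserves the invariant. Otherwise the step *fails*: we take the least $j$ that clashes with $i$, remove it from $S$, and discard both samples. We stop when $S=[n]$.

Fix $S$, $i$, $j$ and the samples of $S\setminus\{j\}$. Given $X_i$ and $X_j$, each clash condition confines a threshold to an interval, of length $\ell_{ij}$ or $\ell_{ji}$. So independent samples for $i$ and $j$ clash with probability at most $b_{ij}=2\,\mathbb E[\ell_{ij}+\ell_{ji}]$. By assumption, $\sum_j b_{ij}\le\frac1{16}$.

Now draw an infinite list of samples for each index in advance. A *record* of the first $r$ steps says which steps failed and which $j$ was removed in each. The record determines $S$, $i$ and the list entries in use at every step. Each failure therefore requires a clash among specified entries. The two entries discarded in a failure play no part in later clashes. Integrating out these pairs in chronological order shows that the record has probability at most the product of the $b_{ij}$ over its failures.

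Hence the records with $f$ failures in prescribed positions have total probability at most $16^{-f}$. After $r$ steps we have $|S|=r-2f\le n$. The process therefore makes $r$ or more steps with probability at most $2^r\,16^{-(r-n)/2}=2^{2n-r}$. ∎

If the losses are multiples of $1/M$, the thresholds can be rounded down to multiples of $1/M$ without changing the process.

## 4 Impossibility Below Twice the Radius

**Theorem 4.1.** *For all $\beta,k\ge1$, there are a graph $H$ and two additive valuations on $H^{(\beta)}$ such that no $(1,2\beta-1)$-compact allocation gives each agent $i$ at least $\mathtt{mms}_i^k(1,\beta)$.*

*Proof.* For $p,q\in[k]$, the graph $H$ has vertices $a_p,a'_p,b_q,b'_q,x_{pq}$ and edges $a'_pa_p$, $a_px_{pq}$, $x_{pq}b_q$, $b_qb'_q$. Both agents value every $x_{pq}$ at $1$. Agent 1 values every $a'_p$ at $k^2$, and agent 2 values every $b'_q$ at $k^2$. All other values are zero.

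In $H^{(\beta)}$, the balls of radius $\beta$ around $a_1,\dots,a_k$ are disjoint, and each is worth $k^2+k$ to agent 1. So her share is at least $k^2+k$.

Consider a $(1,2\beta-1)$-compact bundle worth at least this much to her. The vertices $x_{pq}$ are worth only $k^2$ in total, so the bundle contains some $a'_p$. Its diameter is less than $4\beta$. For $p'\ne p$, the vertices $a'_{p'}$ and $x_{p'q}$ are at distance at least $4\beta$ from $a'_p$. The bundle must therefore contain the entire row $x_{p1},\dots,x_{pk}$.

By symmetry, agent 2 needs an entire column $x_{1q},\dots,x_{kq}$. Both then need $x_{pq}$. ∎

**Remark 4.2.** The same graph shows that additivity cannot be weakened to monotonicity in the next section. Let agent 1 value a set at $1$ if it contains a row and at $0$ otherwise, and let agent 2 do the same with columns. Both shares equal $1$, but no allocation gives both agents positive value.

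## 5 Fair Division of Arbitrary Graphs

Throughout this section, $C=10^7$. The following is our main result.

**Theorem 5.1.** *Let $G$ be any graph, let $n$ agents have additive valuations, and let $k\ge C\alpha n$. There is an $(\alpha,3\beta)$-compact allocation $\pi$ with*
$$
v_i(\pi(i))\ge\mathtt{mms}_i^k(\alpha,\beta)\qquad\text{for every agent } i.
$$
*For $\alpha=1$, the same holds if compactness is replaced by strong compactness in both the share and the allocation. Given a witness for each agent, $\pi$ can be computed in expected polynomial time, with $n$, $\alpha$ and $\beta$ part of the input.*

**Corollary 5.2.** *If $G$ has maximum degree $\Delta$ and the valuations are additive, then some $(1,3\beta)$-compact allocation gives every agent $i$ at least $\mathtt{mms}_i^n(1,\beta)/(C(\Delta+2))$.*

We derive both statements from the following lemma.

**Lemma 5.3.** *Let $d\ge0$ be an integer. Suppose that each of $n$ additive agents has $Cn$ pairwise disjoint vertex sets, each worth at least $1$ to her and inducing a subgraph of diameter at most $d$. Then some allocation gives every agent a bundle of value at least $1$ and span at most $3d$. Given the sets, it can be computed in expected polynomial time.*

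*Proof of Theorem 5.1.* Give the empty bundle to agents whose share is zero, and scale the other valuations so that every share equals $\alpha$. Each set $A$ in a witness is covered by $\alpha$ balls of radius $\beta$ in $G[A]$. So the most valuable ball of radius $\beta$ in $G[A]$ is worth at least $1$, and it induces a subgraph of diameter at most $2\beta$.

Replace each agent by $\alpha$ copies, and apply Lemma 5.3 to these balls with $d=2\beta$. Every copy receives a $(1,3\beta)$-compact bundle of value at least $1$. Give each agent the union of the bundles of her copies.

For strong compactness, apply the lemma directly to the witnesses with $d=\beta$. ∎

*Proof of Corollary 5.2.* Agents with share zero receive nothing, and we scale the other shares to $1$. Let $\gamma=1/(C(\Delta+2))$. While some remaining agent values a remaining vertex at $\gamma$ or more, give it to her and remove both. If $n'$ agents remain, each has at least $n'$ intact sets in her witness.

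In each such set, take a breadth-first tree from the centre, and repeatedly cut off a minimal rooted subtree worth at least $\gamma$ to the agent. Each subtree is worth less than $(\Delta+1)\gamma$, and the remainder is worth less than $\gamma$. So we obtain at least $C$ subtrees per set, each of diameter at most $2\beta$. Apply Lemma 5.3 in the remaining graph to the valuations $v_i/\gamma$. ∎

We now prove Lemma 5.3. Put $k=Cn$ and $L=600$. We may assume $d\le m$. We call the given sets *pieces*, and regard pieces of different agents as distinct even if they have the same vertices. By decreasing values, we may assume that each agent values each of her pieces at exactly $1$, and values nothing outside them.

**Outline of the algorithm.** We first choose a small family of disjoint short paths, called spines. We use paths because a path can be cut up among several agents, whereas the centre of a star can serve only one. The spines are chosen so that most pieces avoiding them interfere little with other agents.

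Agents with many such pieces are served by a random choice. Some receive one whole piece. Others join two pieces through a piece of another agent, and can then afford to lose half of the value.

The remaining agents have many pieces that meet the spines. We divide the region around the spines into shallow districts of bounded total value. This fails to cover only a few pieces of *each* agent, and Hall's theorem completes the allocation.

### 5.1 Choosing the Spines

For every piece $T$ and all $x,y\in T$, fix a shortest $x$–$y$ path $P_T(x,y)$ in $G[T]$. A *standard path* is a subpath of one of these paths. There are polynomially many, and each has length at most $d$.

We maintain vertex-disjoint standard paths, the *spines*, with union $Z$. Every piece $T$ has an *exposure* $e(T)$. Initially $Z$ is empty and all exposures are zero; both only grow. A piece is *anchored* if it meets $Z$, and *loose* otherwise. It is *usable* if it is loose and $e(T)\le 8Ln$.

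A *cluster* consists of four distinct usable pieces $T_1,U_1,T_2,U_2$, in which consecutive pieces meet, $T_1,T_2$ belong to one agent, and $U_1,U_2$ belong to another. We maintain a collection of clusters, initially empty, with no piece in two of them. A cluster is dissolved as soon as one of its pieces stops being usable. A usable piece in no cluster of the collection is *free*.

**Plans and routes.** A *plan* is a probability distribution on vertex sets, called *routes*. A route consists of the vertices that an agent needs in order to collect one item. There are two kinds of plans.

- **Plan of an anchored piece.** When a piece $T$ of agent $i$ becomes anchored, fix $z_T\in T\cap Z$. The route of $x\in T$ is the part of $P_T(x,z_T)$ that precedes its first vertex in $Z$. It may be empty, and it can only shrink as $Z$ grows. The plan of $T$ picks the route of $x$ with probability $v_i(x)$.

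- **Plans of a cluster.** Let agent $i$ own $T_1$ and $T_2$. Fix $y_j\in T_j\cap U_1$ for $j=1,2$, and call $P_{U_1}(y_1,y_2)$ her *link*. The route of $x\in T_j$ is the union of the link and $P_{T_j}(x,y_j)$. Her plan picks this route with probability $v_i(x)/2$. The other agent has a symmetric plan, which joins $U_1$ and $U_2$ through $T_2$. Both plans disappear if the cluster is dissolved.

At all times, every route is a union of at most two standard paths disjoint from $Z$.

**The process.** Let $\mathcal T_i$ be the set of pieces of agent $i$, and let $a_i$ be the number of them that are anchored. Define her *slack* $\sigma_i$, and the *score* $c(P)$ of a vertex set $P$, by
$$
\sigma_i=k+a_i-\frac1{Ln}\sum_{T\in\mathcal T_i}e(T),
\qquad
c(P)=\sum_{i=1}^n\frac{|\{T\in\mathcal T_i: T\text{ is loose and meets }P\}|}{\sigma_i}.
$$
Let $\tau=Ln/k$. We repeatedly apply the first applicable rule below, until none applies.

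1. If a standard path $P$ disjoint from $Z$ has $c(P)\ge\tau$, make it a spine.
2. If a plan has not yet been registered, *register* it: increase the exposure of every loose piece $U$ by the probability that a route drawn from the plan meets $U$.
3. If four free pieces form a cluster, add it to the collection.

**Lemma 5.4.** *The slacks stay positive, and the process stops in polynomial time. At the end, the following hold.*

- *(a) There are at most $13k/L$ spines.*
- *(b) Every route meets at most $4Ln$ loose pieces.*
- *(c) For every usable piece $U$, the probability that a route meets $U$, summed over all plans, is at most $8Ln$.*
- *(d) For any two agents, the intersection graph of their free pieces is a forest.*
- *(e) Every agent has at least $k/4$ anchored pieces, or at least $k/4$ pieces in clusters, or at least $k/4$ free pieces.*

*Proof.* A piece that stops being usable never becomes usable again. Charge each dissolved cluster to a piece that caused its dissolution, and each surviving cluster to any of its pieces. No piece is charged twice, so at most $nk$ clusters are formed. Hence at most $3nk$ plans are registered. Rule 1 is applied at most $m$ times.

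We track the product $\Pi=\prod_i\sigma_i$. Initially $\Pi=k^n$, and we always have $\sigma_i\le2k$.

When a spine $P$ is added, the relative increases of the slacks sum to $c(P)$. So $\Pi$ is multiplied by at least $1+\tau\ge2^\tau$.

When a plan is registered, Rule 1 does not apply, so each of its routes $R$ has $c(R)<2\tau$. The relative decreases of the slacks sum to
$$
\frac{\mathbb E[c(R)]}{Ln}\le\frac{2\tau}{Ln}=\frac2k.
$$
Thus the slacks stay positive, and $\Pi$ is multiplied by at least $1-2/k\ge2^{-4/k}$.

If there are $s$ spines at the end, then $k^n\,2^{s\tau}\,2^{-12n}\le(2k)^n$. This gives $s\le13n/\tau=13k/L$, proving (a).

At the end, every route has score less than $2\tau$, and each loose piece that it meets contributes at least $1/(2k)$. Since $4k\tau=4Ln$, this proves (b).

A usable piece $U$ has been loose throughout. Every remaining plan has been registered, and its routes have not grown since. So the sum in (c) is at most $e(U)\le8Ln$.

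The graph in (d) is bipartite. It contains no path on four vertices, as Rule 3 does not apply. Hence it has no cycle.

Finally, $\sigma_i>0$ implies $\sum_{T\in\mathcal T_i}e(T)<2kLn$. So fewer than $k/4$ pieces of agent $i$ have exposure above $8Ln$. Each of her other pieces is anchored, in a cluster, or free, and (e) follows. ∎

### 5.2 Serving Agents Away from the Spines

Assign each agent one alternative of Lemma 5.4(e) that she satisfies, and call her *anchored*, *paired* or *single*, respectively. The agents independently choose options $X_i$, each with a *footprint* $F_i\subseteq V(G)\setminus Z$.

- An anchored agent has just one option. Its footprint is empty, and her plan is the uniform mixture of the plans of her anchored pieces.
- A paired agent chooses uniformly among her at least $k/8$ clusters. The footprint is the union of the four pieces, and she uses her plan in that cluster.
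- A single agent chooses uniformly among her at least $k/4$ free pieces. The footprint is that piece.

If $i$ is anchored or paired, let $\ell_{ij}$ be the probability that a route from her plan meets $F_j$. If $i$ is single, let $\ell_{ij}=1$ when $j$ is also single and $F_i$ meets $F_j$, and let $\ell_{ij}=0$ otherwise. Thus anchored and paired agents give way to every footprint.

**Lemma 5.5.** *In expected polynomial time, we can choose options with $\sum_{j\ne i}\ell_{ij}\le\frac12$ for every $i$.*

*Proof.* We verify the hypothesis of Lemma 3.2. For any loose piece, the expected number of agents who choose it, alone or as part of a cluster, is at most $16/k$. By Lemma 5.4(b), every anchored or paired agent $i$ satisfies
$$
\sum_{j\ne i}\mathbb E[\ell_{ij}]\le 4Ln\cdot\frac{16}k=\frac{64Ln}k.
$$

Next, fix any agent $j$ and her option. Her footprint is a union of at most four usable pieces. Each plan from Section 5.1 has expected weight at most $8/k$ in the plan that its owner now uses. By Lemma 5.4(c),
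$$
\sum_{\substack{i\ne j\\ i\text{ not single}}}\mathbb E[\ell_{ij}]\le\frac8k\cdot4\cdot8Ln=\frac{256Ln}k.
$$

Finally, let $i$ and $j$ be single agents with $a$ and $b$ free pieces. By Lemma 5.4(d), $\mathbb E[\ell_{ij}]\le(a+b)/(ab)\le8/k$.

For every agent $i$, these bounds give
$$
\sum_{j\ne i}\mathbb E[\ell_{ij}+\ell_{ji}]\le\frac{(320L+16)\,n}{k}<\frac1{32}.\qquad∎
$$

Fix such options. Each single agent receives her footprint. These footprints are pairwise disjoint, because her losses are integers that sum to at most $\frac12$. Her bundle has value $1$ and span at most $2d$.

Each paired agent receives the union of those routes of her plan that avoid all other footprints. These routes have probability at least $\frac12$. The route of $x$ contains $x$ and has probability $v_i(x)/2$, so her bundle is worth at least $1$. It contains her link, and each of its vertices is within distance $d$ of the link inside the bundle. By Observation 3.1, its span is at most $3d$. It lies in her own footprint and avoids all others, so all bundles given so far are disjoint.

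Let $G'=G-\bigcup_jF_j$. This graph contains every spine. For an anchored agent, routes of total probability at least $\frac12$ lie in $G'$. As she has at least $k/4$ anchored pieces, we obtain the following.

> $(\ast)$ Every anchored agent has vertices of total value at least $k/8$, each joined to $Z$ by a path in $G'$ that has length at most $d$ and lies within one of her pieces.

### 5.3 Dividing the Region Around the Spines

We could attach each vertex to a nearest vertex of $Z$, but one vertex of $Z$ might then collect most of the value. The next lemma spreads the value while keeping the trees shallow. A price function of small total certifies which vertices are covered.

**Lemma 5.6.** *Let $Z$ be the union of $s$ vertex-disjoint paths of length at most $d$ in a graph with vertex set $V$. Let $D>0$, let $w:V\to[0,D]$ be rational weights, and put $t=w(V)/D$. We can compute disjoint vertex sets, called districts, and prices $p:V\to\mathbb Q_{\ge0}$ such that:*

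- *(a) there are at most $2s+6t$ districts, each of weight less than $3D$ and span at most $3d$;*
- *(b) $p(V)\le5t$;*
- *(c) if $x$ is joined to $Z$ by a path $P$ of length at most $d$ with $p(P)<1$, then $x$ lies in a district.*

*The running time is polynomial in the input size and $d$.*

*Proof.* Let $q=\lfloor d/4\rfloor$ and $K=d+q$. Each vertex $x$ has an integer *height* $h(x)\in[0,K+1]$ and an integer *delay* $g(x)\ge0$. We maintain a rooted forest on the vertices of height at most $K$, using edges of the graph. Some roots carry a *token*. A forest edge is *flat* if its ends have equal height.

Initially $h(x)=\min\{\mathrm{dist}(x,Z),K+1\}$, the forest is a breadth-first forest rooted at $Z$, all delays are zero, and there are no tokens. We maintain three invariants.

- **(I1)** Every $z\in Z$ is a root and satisfies $h(z)=g(z)$. For all adjacent vertices $x,y$, we have $h(x)\le h(y)+1+g(x)$.
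- **(I2)** Heights do not decrease from parent to child, and non-roots have positive height. Every root-to-leaf path has at most one flat edge. A tree with a flat edge has a root of positive height.
- **(I3)** Tokens lie on distinct roots, whose trees have weight at least $D$. The total delay $g(V)$ is at most the sum of the heights of these roots.

**One step.** While some tree has weight at least $2D$, choose one, and let $r$ be its root. Place a new token on $r$ if it has none. Then perform the first applicable operation.

1. If a child $x$ of $r$ has a subtree of weight at least $D$, delete $rx$ from the forest, make $x$ a root, and move the token from $r$ to $x$.
2. If the tree has a flat edge, let $x$ be its child end. If $x$ has a neighbour $y$ with $h(y)<h(x)$, make $y$ its parent. Otherwise increase $h(x)$ by one, and remove $x$ from the forest if its height is now $K+1$.
3. Otherwise, increase both $h(r)$ and $g(r)$ by one.

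**The invariants are preserved.** In Operation 1, the token moves to a vertex whose height is positive and at least $h(r)$, and whose tree has weight at least $D$.

In Operation 2, the subtree of $x$ has weight less than $D$, because Operation 1 does not apply. So the tree of $r$ keeps weight at least $D$, and no other tree loses weight. By (I2), the subtree of $x$ has no flat edge.

If $y$ exists, it lies in the forest and is not a descendant of $x$. The new edge is not flat, so the tree of $y$ acquires no flat edge. If $y$ does not exist, increasing $h(x)$ preserves (I1). The children of $x$ were strictly higher than $x$, so their edges may become flat while the edge above $x$ ceases to be flat. This preserves (I2). A vertex $x$ that leaves the forest has no children.

In Operation 3, the tree has no flat edge, and $r$ has a child because $w(r)<2D$. So the new height of $r$ is at most that of each child, and hence at most $K$. Only edges at $r$ become flat. Increasing $h(r)$ and $g(r)$ together preserves (I1) and (I3).

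**Termination.** Roots remain roots, so Operation 1 occurs at most $|V|$ times. There are at most $|V|(K+1)$ height increases, each creating at most $|V|$ flat edges. Every change of parent removes a flat edge and creates none. The process therefore stops after polynomially many steps, with every tree of weight less than $2D$. Tokens are never removed, and by (I3) there are at most $t$ of them.

**The roots lie on few short paths.** For a token on a root $r$, let $\varphi=2h(r)-1$ if its tree has a flat edge, and $\varphi=2h(r)$ otherwise. By (I2), $0\le\varphi\le2K$.

Operations 2 and 3 never decrease $\varphi$ for any token. Each move of a token increases its $\varphi$: either it moves to a greater height, or it crosses a flat edge into a tree with no flat edge. So a token moves at most $2K$ times.

The roots created by one token thus form a path with at most $2K\le5d/2$ vertices. These paths and the $s$ given paths partition the set of roots. Cut them into *segments* with at most $d-2q+1$ vertices each. Since $d-2q\ge d/2$, each given path needs at most two segments and each token path at most five. There are at most $2s+5t$ segments.

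**The districts.** Along each segment, merge consecutive trees into a district, and close it when its weight reaches $D$ or the segment ends. Every district has weight less than $3D$. At most $t$ districts have weight at least $D$, and each segment has at most one lighter district. So there are at most $2s+6t$ districts.

By (I2), every vertex $x$ of the forest has depth at most $h(x)\le K$. By Observation 3.1, each district has span at most $(d-2q)+2K=3d$. This proves (a).

Set $p=g/(q+1)$. By (I3), $g(V)\le tK\le t(5q+3)$, which gives (b). If $P$ is as in (c), then $g(P)\le q$, as delays are integers. Applying (I1) along $P$ gives $h(x)\le d+g(P)\le K$. So $x$ lies in the forest, and hence in a district. ∎

### 5.4 Serving the Anchored Agents

*Proof of Lemma 5.3.* It remains to serve the anchored agents within $G'$. Apply Lemma 5.6 to $G'$ and the spines, with $D=Ln$ and
$$
w(x)=\sum_{i\text{ anchored}}v_i(x).
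$$
We have $w(x)\le n\le D$ and $t\le k/L$. By Lemma 5.4(a), there are at most $32k/L$ districts. The total price is at most $5k/L$.

Fix an anchored agent. Her pieces are disjoint, so at most $5k/L$ of them contain vertices of $G'$ of total price $1$ or more. By $(\ast)$ and Lemma 5.6(c), the districts together are worth at least $k/8-5k/L$ to her.

Call a district *acceptable* to her if she values it at $1$ or more. The other districts are worth at most $32k/L$ to her in total. So her acceptable districts are worth at least
$$
\frac k8-\frac{37k}{L}\ge\frac k{16}.
$$

Now let $I$ be any set of anchored agents. The districts acceptable to some member of $I$ have total weight at least $|I|k/16$. Each weighs less than $3Ln$, so there are at least $|I|k/(48Ln)\ge|I|$ of them. By Hall's theorem, the anchored agents can receive distinct acceptable districts.

These districts have span at most $3d$ and avoid all footprints. Together with the bundles of Section 5.2, they form the required allocation. Lemma 5.5 takes expected polynomial time, and all other steps take polynomial time. ∎

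## 6 Fair Division of Sparse Graphs Without Increasing the Radius

We now show that, within subgraph-closed classes, the graphs of Theorem 4.1 are the only obstruction to keeping the radius unchanged.

**Theorem 6.1.** *For a subgraph-closed class $\mathcal C$, the following are equivalent.*

- *(a) $\mathcal C$ is nowhere dense.*
- *(b) For all $\alpha$, $\beta$ and $\varepsilon>0$, there is a $c$ with the following property. For every $G\in\mathcal C$, any $n$ agents with arbitrary valuations, and every $k\ge cn^{1+\varepsilon}$, some $(\alpha,\beta)$-compact allocation gives every agent $i$ at least $\mathtt{mms}_i^k(\alpha,\beta)$.*
- *(c) For every $\beta$, there is a $k$ with the following property. For every $G\in\mathcal C$ and any two additive agents, some $(1,\beta)$-compact allocation gives each agent $i$ at least $\mathtt{mms}_i^k(1,\beta)$.*

*If $\mathcal C$ has bounded expansion, then (b) holds with $\varepsilon=0$.*

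*Proof.* Clearly (b) implies (c). If (a) fails, then for some $\beta\ge1$ the class contains $H^{(\beta)}$ for every $H$. Since $\beta\le2\beta-1$, Theorem 4.1 shows that (c) fails.

Now assume (a). Fix a witness for every agent, and at most $\alpha$ centres in each witness set. Consider two agents, and the pairs $(A,B)$ in which a witness set $A$ of the first meets a witness set $B$ of the second.

For each pair, choose a path in $G[A\cup B]$ of length at most $2\beta$ from a centre $a$ of $A$ to a centre $b$ of $B$. The union $H$ of these paths belongs to $\mathcal C$ and has at most $(2\beta+1)k^2$ vertices. By Fact 2.1, for any fixed $\delta>0$,
$$
\mathrm{wcol}_{2\beta}(H)\le W:=c'k^{2\delta},
$$
where $c'$ depends only on $\mathcal C$, $\beta$ and $\delta$.

Fix an order attaining $\mathrm{wcol}_{2\beta}(H)$. The least vertex $u$ on the path of $(A,B)$ is weakly $2\beta$-reachable from both $a$ and $b$. If $u\in B$, then $(a,u)$ determines $(A,B)$, because each witness consists of disjoint sets. Otherwise $u\in A$, and $(b,u)$ determines $(A,B)$. So there are at most $2\alpha kW$ such pairs.

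Let $X_i$ be a uniformly random set from the witness of $i$, and let $\ell_{ij}$ indicate that $X_i$ meets $X_j$. Then
$$
\sum_{j\ne i}\mathbb E[\ell_{ij}+\ell_{ji}]\le\frac{4\alpha nW}{k}=\frac{4\alpha c'n}{k^{1-2\delta}}.
$$
Choose $\delta$ with $1-2\delta=1/(1+\varepsilon)$. For a large enough $c$, the right side is at most $\frac1{32}$ whenever $k\ge cn^{1+\varepsilon}$. Lemma 3.2 then gives pairwise disjoint sets, one from each witness, which proves (b). For bounded expansion, take $\delta=0$. ∎

## 7 Discussion

For additive valuations, tripling the radius yields a linear ordinal maximin guarantee on every graph. If the radius must stay unchanged, then among subgraph-closed classes, guarantees for all radii exist precisely on the nowhere dense ones.

Several questions remain. The best factor for the radius lies between $2$ and $3$, and we do not know its value. Our constant $C$ is large, and it would be useful to have one close to $1$. Our algorithm takes witnesses as input, and we have not shown how to do without them. Finally, we do not know whether Corollary 5.2 extends to unbounded degree. That is, can every agent receive a constant fraction of $\mathtt{mms}_i^n(1,\beta)$ in a bundle of radius $O(\beta)$, with both constants independent of $G$, $n$ and $\beta$?
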